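# On the Price of Misspecification in Online Reinforcement Learning with Linear Action-Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online reinforcement learning with horizon $H$ when the action-value function of every policy is within $\zeta$ of a linear function of $d$ features. With a simulator, the best error attainable from polynomially many samples is of order $\sqrt d\,H\zeta$. Without one, the known guarantee scales with $\sqrt\zeta$. We give an algorithm that keeps only a small selected set of batches and finds a policy with error $\tilde O(d^{3/4}H\zeta)+\varepsilon$ from $\tilde O(d^{4.5}H^3/\varepsilon^2)$ episodes, without knowing $\zeta$. We also prove that, for every $\tau>0$, guaranteeing an error below $d^{3/4-\tau}H\zeta$ requires $\exp(d^{\Omega(1)})$ samples. The optimal online error is therefore linear in $\zeta$, and its exponent in the dimension is $3/4$, strictly larger than the exponent $1/2$ of linear bandits and of planning with a simulator.

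## 1 Introduction

Linear $Q^\pi$-realizability is one of the basic models of reinforcement learning (RL) with function approximation (Du et al., 2020; Lattimore et al., 2020). It asks that the action-value function of every policy be linear in $d$ known features. Since features are rarely exact, one allows a uniform error $\zeta$, the *misspecification level*, and asks how much a sample-efficient learner must amplify it. Up to logarithms, the factor is $\sqrt d$ for bandits (Lattimore et al., 2020) and $\sqrt d\,H$ for a planner that can reset a simulator to visited states (Weisz et al., 2022).

The online setting, where the learner can only run whole episodes, is much less understood. Whether polynomially many episodes suffice at all was open until the work of Weisz et al. (2023). Their algorithm finds an $\varepsilon$-optimal policy when $\zeta\le\varepsilon^2/\mathrm{poly}(d,H)$, so its error is $\mathrm{poly}(d,H)\sqrt\zeta$. This leaves two questions. Is the square root necessary? If not, can an online learner tolerate as much misspecification as a planner?

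We answer both in the negative. Our starting point is the data selection idea of Zhang et al. (2023) for misspecified contextual bandits. In any sequence of feature vectors, only $\tilde O(d)$ are uncertain given those selected before them. Extrapolating from the selected vectors then amplifies $\zeta$ by only $\tilde O(\sqrt d)$. We apply this principle three times: to the collected batches, to the learner's own hypotheses in reverse order, and separately at each state. Our contributions are as follows.

- We propose Data Selection with Linearity Tests (DS-LT). For known $\zeta$, it has error $\tilde O(d^{3/4}H\zeta)$, and its polynomial sample complexity does not depend on the numbers of states and actions. To our knowledge, this is the first online guarantee for this model, with arbitrary transitions, that is linear in $\zeta$.
- A multi-level version has the same guarantee for unknown $\zeta$. Both results need realizability only for policies that deviate from an optimal policy at a single step.
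- We prove a lower bound showing that the exponent $3/4$ and the factor $H$ cannot be improved.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The positive and negative parts of $y$ are $y^+$ and $y^-$. The notation $\tilde O(\cdot)$ hides factors polylogarithmic in $d$, $H$, the norm bound $B$, and the inverse accuracy and failure probability.

## 2 Related Work

**Misspecified Linear Bandits.** Du et al. (2020) and Lattimore et al. (2020) showed that amplification by about $\sqrt d$ is unavoidable with polynomially many samples. Takemura et al. (2021) adapted to unknown $\zeta$ with a multi-level algorithm. Zhang et al. (2023) used data selection to obtain constant regret when $\zeta$ is below the gap divided by $\tilde O(\sqrt d)$, and Zhang et al. (2024) extended this to linear MDPs. Maran and Szepesvári (2026) reduced the amplification for kernels with additional spectral structure.

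**RL with Linear Action-Value Functions.** Linearity of $Q^*$ alone does not permit sample-efficient learning (Weisz et al., 2021; Wang et al., 2021). Under $Q^\pi$-realizability, Yin et al. (2022) grew a core set of uncertain features using a local simulator. Weisz et al. (2022) attained the optimal error $\tilde O(\sqrt d\,H\zeta)$ in that setting, with $H$ the effective horizon of a discounted problem.

The closest work is Weisz et al. (2023). We borrow their notion of the *range* of a state, their observation that functions dominated by the range have linear backups, and the idea of checking this linearity on data. They skip states of small range, and we do not. Tkachuk et al. (2024) carried skipping over to offline data, and Mhammedi (2025) gave an oracle-efficient online algorithm.

Our outer loop is optimistic elimination by average Bellman error (Jiang et al., 2017; Du et al., 2021). Zanette et al. (2020) obtained amplification $\tilde O(\sqrt d\,H)$ online under low inherent Bellman error, a condition that $Q^\pi$-realizability does not imply.

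## 3 Preliminaries of Linearly Realizable MDPs

We consider an episodic MDP with disjoint measurable state spaces $\mathcal S_1,\dots,\mathcal S_H$, a finite action set $\mathcal A$, and a fixed initial state $s_1$. Rewards $r_h$ are nonnegative and sum to at most $1$ along every trajectory, from any state. We write $Q_h^\pi,V_h^\pi$ for the value functions of a policy $\pi$, and $Q^*_h,V_h^*$ for those of an optimal policy $\pi^*$. The *error* of $\pi$ is $V_1^*(s_1)-V_1^\pi(s_1)$.

The learner interacts only by running episodes from $s_1$. It knows a feature map $\phi$ into $\mathbb R^d$ with $\|\phi(s,a)\|\le1$, and a bound $B\ge1$. Episodes end in a terminal state $s_{H+1}$, where $\phi=0$.

**Assumption 3.1.** For every Markov policy $\pi$, possibly randomized, and every $h\in[H]$, there is $\theta_h^\pi$ with $\|\theta_h^\pi\|\le B$ such that
$$|Q_h^\pi(s,a)-\langle\phi(s,a),\theta_h^\pi\rangle|\le\zeta\qquad\text{for all }(s,a)\in\mathcal S_h\times\mathcal A .$$

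We may take $\zeta\le1$. Fix an action $a_0$, and for $\theta\in\mathbb R^d$ define
$$V_\theta(s)=\max_a\langle\phi(s,a),\theta\rangle,\qquad \rho_\theta(s)=V_\theta(s)-\min_a\langle\phi(s,a),\theta\rangle,\qquad f_\theta(s)=V_\theta(s)-\langle\phi(s,a_0),\theta\rangle .$$
We call $\rho_\theta(s)$ the *range* of $s$ under $\theta$. It is a seminorm in $\theta$, and $0\le f_\theta\le\rho_\theta\le2\|\theta\|$.

## 4 Error Bound with Known Misspecification Level $\zeta$

### 4.1 Algorithm

The algorithm takes a tolerance $\eta\in(0,1]$ and a failure probability $\delta$. Let $m$ be the smallest positive integer with $m\ge8d\log_2(1+12mB^2/\eta^2)$, so that $m=\tilde O(d)$. Set
$$\iota=\log_2(1+12mB^2/\eta^2),\qquad \Gamma=80\sqrt\iota\,m^{3/4}\eta .$$

Let $\Theta$ be an $\eta$-net of the ball of radius $B$, contained in that ball, with $|\Theta|\le(3B/\eta)^d$. The algorithm also uses a finite class $\mathcal W$ of functions from states to $[-1,1]$, defined after Lemma 4.6. This class depends only on $\phi,B,\eta$, and $|\mathcal W|\le m2^m|\Theta|^m$.

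A *batch* $Z$ consists of
$$n=\big\lceil128\,\eta^{-2}\log\big(2mH^2(|\mathcal W|+2)/\delta\big)\big\rceil=\tilde O(d^2/\eta^2)$$
episodes of one policy, and $\hat{\mathbb E}_Z$ denotes the average over these episodes. For $\boldsymbol\theta=(\theta_1,\dots,\theta_{H+1})\in\Theta^{H+1}$, the Bellman residual on $Z$ is
$$\mathcal E_h(Z,\boldsymbol\theta)=\hat{\mathbb E}_Z\big[\langle\phi(s_h,a_h),\theta_h\rangle-r_h-V_{\theta_{h+1}}(s_{h+1})\big].$$

Given sets $\mathcal C_1,\dots,\mathcal C_H$ of selected batches, we call $\boldsymbol\theta$ *consistent* if it passes two tests at every step $h$.

- **Bellman test.** $|\mathcal E_h(Z,\boldsymbol\theta)|\le7\eta$ for all $Z\in\mathcal C_h$.
- **Linearity test.** For every $\omega\in\mathcal W$ there is $v$ with $\|v\|\le2B$ such that, for all $Z\in\mathcal C_h$,
$$\big|\hat{\mathbb E}_Z\big[\omega(s_{h+1})\rho_{\theta_{h+1}}(s_{h+1})-\langle\phi(s_h,a_h),v\rangle\big]\big|\le7\eta .$$

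**Algorithm 1 (DS-LT).** Start with $\mathcal C_h=\emptyset$ for all $h$, and repeat the following round.

1. Choose a consistent $\boldsymbol\theta$ maximizing $V_{\theta_1}(s_1)$. If there is none, return an arbitrary policy.
2. Let $\pi_h(s)\in\arg\max_a\langle\phi(s,a),\theta_h\rangle$, and collect a batch $Z$ with $\pi$.
3. If $\mathcal E_h(Z,\boldsymbol\theta)>\Gamma$ for some $h$, add $Z$ to $\mathcal C_h$ for one such $h$. Otherwise return $\pi$.

### 4.2 Error Bound

**Theorem 4.1 (Upper Bound).** Algorithm 1 always stops within $mHn=\tilde O(d^3H/\eta^2)$ episodes. If Assumption 3.1 holds with $\zeta\le\eta$, then with probability at least $1-\delta$ the returned policy has error at most
$$83\sqrt\iota\,m^{3/4}H\eta=\tilde O(d^{3/4}H\eta).$$

**Remark 4.2.** An $\varepsilon$-optimal policy is thus found from $\tilde O(d^{4.5}H^3/\varepsilon^2)$ episodes whenever $\zeta\le\varepsilon/\tilde O(d^{3/4}H)$. If instead each reward lies in $[0,1]$, rescaling gives the same condition on $\zeta$ and $\tilde O(d^{4.5}H^6/\varepsilon^2)$ steps. In that normalization, Weisz et al. (2023) use $\tilde O(d^7H^{11}/\varepsilon^2)$ steps and need $\zeta\le\varepsilon^2/\mathrm{poly}(d,H)$. As in their work, the guarantee is statistical: we do not claim that Step 1 can be computed efficiently.

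**Remark 4.3.** The proof uses Assumption 3.1 at step $h$ only for policies that agree with $\pi^*$ everywhere except at step $h+1$. Realizability of $Q^*$ alone is exponentially hard, so these one-step deviations already make the difference. To our knowledge, this is new even for $\zeta=0$.

### 4.3 Key Proof Techniques

We state the main lemmas here and prove them in Appendix B.

**Few vectors are uncertain.** The following is the selection argument of Zhang et al. (2023) in the form we need. It rests on the determinant potential of Abbasi-Yadkori et al. (2011).

**Lemma 4.4.** Let $y_1,\dots,y_m\in\mathbb R^p$ have norm at most $R$, and let $\alpha>0$. For all but at most $p\log_2(1+mR^2/\alpha^2)$ indices $k$, there are coefficients $a_{ki}$ with
$$\sum_{i<k}a_{ki}^2\le1,\qquad\Big\|y_k-\sum_{i<k}a_{ki}y_i\Big\|\le\alpha .$$

**The true parameter is never eliminated.** A function dominated by the true range is a difference of the value functions of two policies, so its backup is nearly linear. Choose $\bar{\boldsymbol\theta}\in\Theta^{H+1}$ with $\|\bar\theta_h-\theta_h^{\pi^*}\|\le\eta$ for $h\in[H]$.

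**Lemma 4.5.** Suppose $\zeta\le\eta$. With probability at least $1-\delta$, in each of the first $mH$ rounds $\bar{\boldsymbol\theta}$ is consistent, and the average return of the batch is within $\eta$ of $V_1^\pi(s_1)$.

**Later hypotheses control earlier ones.** By Lemma 4.4, the mean features of a typical selected batch are a short combination of those of earlier batches. Its residual can then be large only if the backup of $f_\theta$ is far from linear, where $\theta$ is the hypothesis in use.

That hypothesis was not tested on the new batch, but every later hypothesis is. Applied in reverse order, Lemma 4.4 writes a typical hypothesis as a short combination of later ones. Each application costs $\sqrt m$, which suggests amplification $m$.

**Selection at each state saves a factor $m^{1/4}$.** At a fixed state, only $\tilde O(\sqrt m)$ hypotheses have a range that is large relative to the sum of the later ranges. Only these need the second extrapolation. The others can be spread evenly over all later hypotheses. Random signs then combine the pieces into bounded test functions.

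**Lemma 4.6.** Let $\theta^1,\dots,\theta^m\in\Theta$, and write $f_k=f_{\theta^k}$ and $\rho_k=\rho_{\theta^k}$. There exist a set $G\subseteq[m]$ with $|G|\ge m-d\iota$, numbers $b_{kj}>0$ for $k\in G$ and $k<j\le m$, and functions $\omega_{j,\xi}$ from states to $[-1,1]$ for $j\in[m]$ and $\xi\in\{\pm1\}^m$, such that $\sum_{k,j}b_{kj}^2\le3\iota m^{3/2}$ and
$$\Big|f_k(s)-\sqrt e\sum_{j>k}b_{kj}\,\mathbb E_\xi[\xi_k\omega_{j,\xi}(s)]\,\rho_j(s)\Big|\le\eta\qquad\text{for all }k\in G\text{ and all }s. \tag{1}$$
Here $\xi$ is uniformly distributed.

We define $\mathcal W$ as the set of all the functions $\omega_{j,\xi}$, over all tuples in $\Theta^m$.

**Finitely many batches are selected.** Lemmas 4.4 and 4.6 give the following deterministic bound, which does not use Assumption 3.1.

**Lemma 4.7.** Throughout Algorithm 1, $|\mathcal C_h|<m$ for every $h$.

## 5 Error Bound with Unknown Misspecification Level $\zeta$

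### 5.1 Algorithm

Lemma 4.7 bounds the cost of a run even when its tolerance is smaller than $\zeta$. We can therefore try every level.

**Algorithm 2 (Multi-level DS-LT).** Given $\eta\in(0,1]$ and $\delta$, let $L=\lfloor\log_2(1/\eta)\rfloor$.

1. For $l=0,\dots,L$, run Algorithm 1 with tolerance $2^{-l}$ and failure probability $\delta/(2L+2)$.
2. Run each returned policy for $\lceil\eta^{-2}\log(4(L+1)/\delta)\rceil$ new episodes, and return the one with the largest average return.

### 5.2 Error Bound

**Theorem 5.1 (Upper Bound).** Let $m$ and $\iota$ correspond to $\eta$. Algorithm 2 uses $\tilde O(d^3H/\eta^2)$ episodes. Under Assumption 3.1, with probability at least $1-\delta$ its error is at most $168\sqrt\iota\,m^{3/4}H\max\{\zeta,\eta\}$.

**Remark 5.2.** Taking $\eta=\varepsilon/\tilde O(d^{3/4}H)$ gives error $\tilde O(d^{3/4}H\zeta)+\varepsilon$ from $\tilde O(d^{4.5}H^3/\varepsilon^2)$ episodes, for every $\zeta$.

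## 6 Lower Bound

We now show that the exponent $3/4$ is a property of the problem.

**Theorem 6.1 (Lower Bound).** For every $\tau\in(0,3/4)$ there are $c,d_0>0$ such that the following holds for all $d\ge d_0$, $H\ge d^\tau$ and $\varepsilon\in(0,1/2]$. There is a finite family of MDPs with a common feature map and $\log_2|\mathcal A|\le d$, each satisfying Assumption 3.1 with
$$B=2d,\qquad\zeta=\frac{\varepsilon}{d^{3/4-\tau}H},$$
such that every online algorithm using at most $K$ episodes, where $(K+1)H\le\exp(d^c)$, has expected error at least $\varepsilon$ on some member of the family.

**Remark 6.2.** Theorems 5.1 and 6.1 identify the optimal amplification as $d^{3/4\pm o(1)}H$, for horizons between two fixed positive powers of $d$ and sample sizes polynomial in $d,H,1/\varepsilon$ and $\log|\mathcal A|$. A simulator permits amplification $\tilde O(\sqrt d\,H)$. Thus resets, which are not needed for polynomial sample complexity when $\zeta=0$, increase the tolerable misspecification by a factor of about $d^{1/4}$.

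**Remark 6.3.** As in Wang et al. (2021), a wrong action in our instances forfeits the reward with constant probability, so informative rewards are exponentially rare. The new ingredient is that the transitions are close to a *signed* linear kernel. The hidden action follows the positive part of this kernel, which has larger mass, while the negative part lies on states of small value.

## 7 Conclusion and Future Work

We determined the polynomial order of the cost of misspecification in online RL with linear action-value functions. Data selection gives error $\tilde O(d^{3/4}H\zeta)$, and no sample-efficient online learner can lower the exponent.

Several questions remain. Our lower bound loses a factor $d^\tau$ and uses $\exp(d^{\Omega(1)})$ actions, so a smaller exponent may be possible for small action sets. We also have not determined the optimal sample complexity, or whether the same error can be reached in polynomial time.

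## A Detailed Proof of Theorem 4.1

Every round but the last selects a batch. By Lemma 4.7, there are at most $(m-1)H+1\le mH$ rounds.

Assume the event of Lemma 4.5. Then the algorithm returns in Step 3. Let $\boldsymbol\theta,\pi,Z$ belong to the last round. Since $\pi$ is greedy, $\langle\phi(s_h,a_h),\theta_h\rangle=V_{\theta_h}(s_h)$ in every episode of $Z$, and the residuals telescope:
$$V_{\theta_1}(s_1)-\hat{\mathbb E}_Z\Big[\sum_hr_h\Big]=\sum_h\mathcal E_h(Z,\boldsymbol\theta)\le H\Gamma .$$
Because $\bar{\boldsymbol\theta}$ is consistent,
$$V_1^*(s_1)\le V_{\bar\theta_1}(s_1)+2\eta\le V_{\theta_1}(s_1)+2\eta\le V_1^\pi(s_1)+H\Gamma+3\eta .$$
The claim follows since $\iota,m,H\ge1$. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 4.4

Scan the vectors in order. Let $U=\alpha^2I+\sum_iy_iy_i^\top$, summed over the indices selected so far, and select $k$ if $y_k^\top U^{-1}y_k>1$. Each selection at least doubles $\det U$, which starts at $\alpha^{2p}$ and never exceeds $(\alpha^2+mR^2)^p$. This bounds the number of selected indices.

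For an unselected $k$, put $a_{ki}=y_i^\top U^{-1}y_k$ for selected $i<k$, and $a_{ki}=0$ otherwise. Then
$$y_k-\sum_ia_{ki}y_i=\alpha^2U^{-1}y_k,\qquad\sum_ia_{ki}^2+\alpha^2\|U^{-1}y_k\|^2=y_k^\top U^{-1}y_k\le1 .$$
Both claims follow. ∎

### B.2 Proof of Lemma 4.5

We have $|\langle\phi,\bar\theta_h\rangle-Q_h^*|\le2\eta$. By the Bellman equation, the variable
$$\langle\phi(s_h,a_h),\bar\theta_h\rangle-r_h-V_{\bar\theta_{h+1}}(s_{h+1})$$
has mean at most $4\eta$ in absolute value under any policy. It lies in $[-7,7]$.

Next fix $h<H$ and $\omega\in\mathcal W$. Let $\rho^*(s)=\max_aQ^*_{h+1}(s,a)-\min_aQ_{h+1}^*(s,a)$, so that $|\rho_{\bar\theta_{h+1}}-\rho^*|\le4\eta$. Define policies $\pi^\pm$ that agree with $\pi^*$ except at step $h+1$. There they play a maximizer of $Q_{h+1}^*(s,\cdot)$ with probability $(1\pm\omega(s))/2$, and a minimizer otherwise. Then $V_{h+1}^{\pi^+}-V_{h+1}^{\pi^-}=\omega\rho^*$, and hence
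$$\mathbb E[\omega(s_{h+1})\rho^*(s_{h+1})\mid s_h,a_h]=Q_h^{\pi^+}(s_h,a_h)-Q_h^{\pi^-}(s_h,a_h).$$
Take $v=\theta_h^{\pi^+}-\theta_h^{\pi^-}$, which has norm at most $2B$ and does not depend on the data. The variable
$$\omega(s_{h+1})\rho_{\bar\theta_{h+1}}(s_{h+1})-\langle\phi(s_h,a_h),v\rangle$$
has mean at most $6\eta$ in absolute value under any policy, and lies in $[-8,8]$. For $h=H$ the range vanishes and $v=0$ works.

Together with the return, these are at most $H(|\mathcal W|+2)$ variables per round. Given the past, the episodes of a batch are independent and identically distributed. By Hoeffding's inequality, each average deviates from its mean by more than $\eta$ with probability at most $2\exp(-n\eta^2/128)$. A union bound over the variables and the first $mH$ rounds completes the proof. ∎

### B.3 Proof of Lemma 4.6

**Selection among hypotheses.** Apply Lemma 4.4 to $\theta^m,\dots,\theta^1$ with $\alpha=\eta/2$. We obtain $G$ with $|G|\ge m-d\iota$ and, for $k\in G$, coefficients with $\sum_{j>k}c_{kj}^2\le1$ and $\|\theta^k-\sum_{j>k}c_{kj}\theta^j\|\le\eta/2$. Since the range is a seminorm,
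$$\rho_k(s)\le T_k(s):=\eta+\sum_{j>k}|c_{kj}|\rho_j(s).$$
Define
$$b_{kj}^2=2\iota\big(\sqrt m\,c_{kj}^2+1/\sqrt m\big).$$
There are at most $m^2/2$ pairs, so $\sum_{k,j}b_{kj}^2\le3\iota m^{3/2}$.

**Selection at a state.** Fix $s$ and drop it from the notation. Put $R_k=\eta+\sum_{j>k}\rho_j$ and $u_k=\rho_k/R_k$. Since $1+u_k=R_{k-1}/R_k$,
$$\sum_{k=1}^m\min\{1,u_k\}\le\sum_{k=1}^m\log_2(1+u_k)\le\log_2(1+2mB/\eta)\le\iota. \tag{2}$$
Call $k$ *active* if $u_k>1/\sqrt m$. By (2), at most $\iota\sqrt m$ indices are active. For $k\in G$ and $j>k$, let
$$w_{kj}=\begin{cases}|c_{kj}|f_k/T_k&\text{if $k$ is active},\\ f_k/R_k&\text{otherwise}.\end{cases}$$
The difference $f_k-\sum_{j>k}w_{kj}\rho_j$ equals $\eta f_k/T_k$ in the first case and $\eta f_k/R_k$ in the second. In each case the denominator is at least $\rho_k\ge f_k$, so
$$0\le f_k-\sum_{j>k}w_{kj}\rho_j\le\eta. \tag{3}$$

For active $k$ we have $w_{kj}\le|c_{kj}|$, so $w_{kj}^2/b_{kj}^2\le1/(2\iota\sqrt m)$. For inactive $k$ we have $w_{kj}\le u_k\le1/\sqrt m$, so $w_{kj}^2/b_{kj}^2\le u_k/(2\iota)$. With (2), this gives for every $j$
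$$\sum_{k\in G,\,k<j}w_{kj}^2/b_{kj}^2\le\tfrac12+\tfrac12=1. \tag{4}$$

**Combining the pieces.** We use a Riesz product, the classical device behind the dual form of Khintchine's inequality. With $\mathrm i=\sqrt{-1}$, set
$$\omega_{j,\xi}(s)=e^{-1/2}\operatorname{Im}\prod_{k\in G,\,k<j}\big(1+\mathrm i\,\xi_kw_{kj}(s)/b_{kj}\big).$$
By (4), the product has modulus at most $e^{1/2}$, so $|\omega_{j,\xi}|\le1$. By independence of the signs, $\sqrt e\,b_{kj}\,\mathbb E_\xi[\xi_k\omega_{j,\xi}(s)]=w_{kj}(s)$. Substituting this in (3) proves (1). ∎

### B.4 Proof of Lemma 4.7

Suppose that $\mathcal C_h$ receives $m$ batches $Z_1,\dots,Z_m$, in this order. Write $\hat{\mathbb E}_i=\hat{\mathbb E}_{Z_i}$. Let $\boldsymbol\theta^k$ be the hypothesis of the round that produced $Z_k$. It passed both tests on $Z_1,\dots,Z_{k-1}$, and $\mathcal E_h(Z_k,\boldsymbol\theta^k)>\Gamma$. Apply Lemma 4.6 to $(\theta^1_{h+1},\dots,\theta^m_{h+1})$, and keep its notation.

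**Step 1: cancel the linear terms.** Define
$$x_i=\hat{\mathbb E}_i\phi(s_h,a_h),\qquad y_i=\big(x_i,\ \hat{\mathbb E}_i\phi(s_{h+1},a_0),\ \hat{\mathbb E}_ir_h\big),\qquad z_k=(\theta_h^k,-\theta_{h+1}^k,-1).$$
Then $\|y_i\|^2\le3$, $\|z_k\|\le2B$, and
$$\mathcal E_h(Z_i,\boldsymbol\theta^k)=\langle y_i,z_k\rangle-\hat{\mathbb E}_if_k(s_{h+1}).$$

Apply Lemma 4.4 to the $y_i$ with $\alpha=\eta/(2B)$, and remove the exceptional indices from $G$. The remaining set $G'$ has size at least $m-(3d+1)\iota\ge m/2$. For $k\in G'$, define $\mu_k\in\mathbb R^m$ by $\mu_{kk}=1$, $\mu_{ki}=-a_{ki}$ for $i<k$, and $\mu_{ki}=0$ for $i>k$. Then
$$\|\mu_k\|^2\le2,\qquad\Big\|\sum_i\mu_{ki}y_i\Big\|\le\frac\eta{2B}. \tag{5}$$
For a function $g$ of the state, put $D_kg=\sum_i\mu_{ki}\hat{\mathbb E}_ig(s_{h+1})$. The Bellman test and (5) give
$$\Gamma-7\eta\sqrt m<\sum_i\mu_{ki}\,\mathcal E_h(Z_i,\boldsymbol\theta^k)\le\eta-D_kf_k .$$
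We now substitute (1), whose error contributes at most $\eta\|\mu_k\|_1\le2\eta\sqrt m$. For every $k\in G'$ we get
$$\Gamma-10\eta\sqrt m<-\sqrt e\sum_{j>k}\mathbb E_\xi\big[\xi_kb_{kj}D_k(\omega_{j,\xi}\rho_j)\big]. \tag{6}$$

**Step 2: use the tests passed by later hypotheses.** Fix $j$. In this step, sums over $k$ run over $k\in G'$ with $k<j$. Put $\beta_j=(\sum_kb_{kj}^2)^{1/2}$.

For each $\xi$, the function $\omega_{j,\xi}$ belongs to $\mathcal W$. The linearity test for $\boldsymbol\theta^j$ therefore provides $v$ with $\|v\|\le2B$ and numbers $|\gamma_i|\le7\eta$ such that
$$\hat{\mathbb E}_i[(\omega_{j,\xi}\rho_j)(s_{h+1})]=\langle x_i,v\rangle+\gamma_i\qquad(i<j).$$
For $k<j$, the vector $\mu_k$ is supported on these indices, and (5) gives $|\langle\sum_i\mu_{ki}x_i,v\rangle|\le\eta$. Hence
$$\Big|\sum_k\xi_kb_{kj}D_k(\omega_{j,\xi}\rho_j)\Big|\le\eta\sum_kb_{kj}+7\eta\Big\|\sum_k\xi_kb_{kj}\mu_k\Big\|_1 .$$
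The right side no longer involves $v$ or $\gamma$, which may depend on $\xi$. We have $\sum_kb_{kj}\le\sqrt m\,\beta_j$. By Cauchy–Schwarz and orthogonality of the signs,
$$\mathbb E_\xi\Big\|\sum_k\xi_kb_{kj}\mu_k\Big\|_1\le\sqrt m\Big(\sum_kb_{kj}^2\|\mu_k\|^2\Big)^{1/2}\le\sqrt{2m}\,\beta_j .$$
Therefore
$$\mathbb E_\xi\Big|\sum_k\xi_kb_{kj}D_k(\omega_{j,\xi}\rho_j)\Big|\le11\eta\sqrt m\,\beta_j. \tag{7}$$

**Step 3: sum.** Lemma 4.6 gives $\sum_j\beta_j\le(m\cdot3\iota m^{3/2})^{1/2}=\sqrt{3\iota}\,m^{5/4}$. Sum (6) over $k\in G'$, exchange the sums, and apply (7):
$$\frac m2\big(\Gamma-10\eta\sqrt m\big)<11\sqrt{3e\iota}\,m^{7/4}\eta\le33\sqrt\iota\,m^{7/4}\eta .$$
Thus $\Gamma<76\sqrt\iota\,m^{3/4}\eta$, which contradicts the definition of $\Gamma$. ∎

## C Detailed Proof of Theorem 5.1

The parameters $m$ and $\iota$ are nonincreasing in the tolerance, and all the tolerances used are at least $\eta$. Summing the episode bound of Theorem 4.1 over the levels, and adding the evaluation episodes, gives the first claim.

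Let $l=\lfloor\log_2(1/\max\{\zeta,\eta\})\rfloor\le L$. Then $\zeta\le2^{-l}\le2\max\{\zeta,\eta\}$. With probability at least $1-\delta/2$, the policy of level $l$ has error at most $166\sqrt\iota\,m^{3/4}H\max\{\zeta,\eta\}$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all the evaluations are accurate to within $\eta$. The final choice then loses at most $2\eta$ more. ∎

## D Proof of Theorem 6.1

We use the following bound on Kolmogorov widths.

**Lemma D.1 (Kashin, 1977; Garnaev and Gluskin, 1984).** There is an absolute constant $C$ such that, for $1\le r<N$, some subspace $U\subseteq\mathbb R^N$ of dimension at most $r$ satisfies
$$\min_{u\in U}\|y-u\|_\infty\le C\|y\|_2\sqrt{\log(eN/r)/r}\qquad\text{for all }y\in\mathbb R^N .$$

Fix an integer $p\ge2$ with $\frac{3p-5}{4p+6}>\frac34-\tau$ and $\frac1{2p+3}<\tau$. In this appendix, constants may depend on $p$, and $d$ is sufficiently large. Set
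$$t=\big\lfloor(d/7)^{1/(2p+3)}\big\rfloor,\qquad q=t^p,\qquad N=2^t,\qquad\mathcal A=[N].$$

### D.1 Transition Kernels

**Codes.** Choose words $w_1,\dots,w_N\in[q]^q$ such that any two agree in at most $t$ positions. Two uniform words violate this with probability at most $1/t!$, so a union bound shows that such words exist.

Choose also unit vectors $x_1,\dots,x_N\in\mathbb R^{4t^3}$ with $|\langle x_j,x_{j'}\rangle|\le1/t$ for $j\ne j'$. Normalized random sign vectors work, since each pair fails with probability at most $2e^{-2t}$.

**A nearly linear density.** We use moment matching along a hidden direction, as in the statistical query lower bounds of Diakonikolas et al. (2017). Let $Y\sim\mathcal N(0,1)$. There is a bounded function $\chi$ with $\mathbb E[\chi(Y)Y^a]=\mathbb E[Y^{a+1}]$ for $0\le a<p$. Indeed, the Gram matrix of the monomials on $[-1,1]$ under the Gaussian weight is nonsingular, so $\chi$ can be a polynomial times the indicator of that interval. Define
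$$\psi(y)=1+\frac{\chi(y)}{\|\chi\|_\infty},\qquad\lambda(y)=1+\frac y{\|\chi\|_\infty},\qquad\kappa=\mathbb E\lambda^-(Y)>0 .$$
Then $\psi\ge0$, $\mathbb E\psi(Y)=1$ and $\mathbb E\lambda^+(Y)=1+\kappa$.

Let $g$ be a standard Gaussian vector in $\mathbb R^{4t^3}$. Put $\Delta_j(g)=(\psi-\lambda)(\langle g,x_j\rangle)$ and $C_0^2=\mathbb E\Delta_j^2$. The function $\psi-\lambda$ has no Hermite component of degree below $p$. The normalized Hermite polynomials satisfy $\mathbb E[\mathrm{He}_a(\langle g,x\rangle)\mathrm{He}_b(\langle g,x'\rangle)]=\mathbf 1\{a=b\}\langle x,x'\rangle^a$ for unit vectors $x,x'$. Hence
$$|\mathbb E\Delta_j\Delta_{j'}|\le C_0^2t^{-p}=C_0^2/q\qquad(j\neq j'). \tag{8}$$

**Kernels.** The *live* states are the triples $(i,z,g)\in[q]\times[q]\times\mathbb R^{4t^3}$. Action $j$ is *open* on the set
$$A_j=\{(i,z,g):z=w_j(i),\ \lambda(\langle g,x_j\rangle)>0\}.$$
For a scalar function $\nu$ and a bounded function $F$ on live states, write
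$$M_j^\nu F=\frac1{(1+\kappa)q}\sum_{i=1}^q\mathbb E_g\big[\nu(\langle g,x_j\rangle)F(i,w_j(i),g)\big].$$
For a hidden action $k$, let $P_j^k=M_j^\psi$ for $j\ne k$, and $P_k^k=M_k^{\lambda^+}$. Thus $P_k^k$ is a probability measure supported on $A_k$. For $j\ne k$, the measure $P_j^k$ has mass $1/(1+\kappa)$, and $P_j^k(A_k)\le t/q$.

Let $\upsilon=(1+\kappa)t/(\kappa q)$. Call $F$ *$k$-bounded* if $0\le F\le1$ everywhere and $F\le\upsilon$ outside $A_k$. For such $F$ and $j\neq k$,
$$P_j^kF\le t/q+\upsilon/(1+\kappa)=\upsilon. \tag{9}$$

**Lemma D.2.** There is a subspace $U\subseteq\mathbb R^N$ of dimension at most $d-1$ such that, for every $k$ and every $k$-bounded $F$, the vector $(P_j^kF)_{j\in[N]}$ is within $O((t/q)^{3/2})$ of $U$ in $\ell_\infty$.

*Proof.* Since $\lambda$ is affine, the vector $(M_j^\lambda F)_j$ lies in the span of the functions $j\mapsto\mathbf 1\{w_j(i)=z\}$ and their products with the coordinates of $x_j$. Let $U$ be the sum of this span and the subspace of Lemma D.1 with $r=q^2$. Its dimension is at most $q^2(4t^3+2)\le d-1$.

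It suffices to write the remainder $(P_j^kF-M_j^\lambda F)_j$ as $y+y'$ with
$$\|y\|_2=O(t/\sqrt q),\qquad\|y'\|_\infty=O(t/q^{3/2}), \tag{10}$$
because Lemma D.1 approximates $y$ to within $O(\|y\|_2\sqrt t/q)$.

First consider one cell $(i,z)$ on which $|F|\le\sigma$. Let $u_j=\mathbb E[\Delta_j(g)F(i,z,g)]$. Let $\tilde u$ keep the entries of $u$ whose magnitude exceeds $C_0\sigma\sqrt{2/q}$, and set the others to zero. Then $\|\tilde u\|_1\le\|\tilde u\|_2^2/(C_0\sigma\sqrt{2/q})$. By Cauchy–Schwarz and (8),
$$\|\tilde u\|_2^4=\Big(\mathbb E\Big[F(i,z,g)\sum_j\tilde u_j\Delta_j(g)\Big]\Big)^2\le\sigma^2C_0^2\Big(\|\tilde u\|_2^2+\frac{\|\tilde u\|_1^2}q\Big)\le\sigma^2C_0^2\|\tilde u\|_2^2+\frac12\|\tilde u\|_2^4 .$$
So $\|\tilde u\|_2=O(\sigma)$ and $\|u-\tilde u\|_\infty=O(\sigma/\sqrt q)$.

For $j\ne k$, the remainder is $1/((1+\kappa)q)$ times the sum of $u_j$ over the cells $(i,w_j(i))$. There are two kinds of cells.

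- The $q$ cells with $z=w_k(i)$ have $\sigma=1$, and each $j\ne k$ uses at most $t$ of them.
- The other cells, at most $q^2$ in number, have $\sigma=\upsilon$, and each $j$ uses at most $q$ of them.

Let $y$ collect the contributions of the vectors $\tilde u$, and let $y'$ collect the rest. Applying Cauchy–Schwarz in each coordinate $j\ne k$ gives
$$\|y\|_2=O\Big(\frac{\sqrt{tq}+\upsilon\sqrt{q\cdot q^2}}q\Big),\qquad\|y'\|_\infty=O\Big(\frac{t+q\upsilon}{q^{3/2}}\Big).$$
Since $\upsilon=O(t/q)$, these are the bounds in (10).

Finally, the remainder at $j=k$ is $M_k^{\lambda^-}F$. This measure is supported outside $A_k$ and has mass below $1$, so the remainder lies in $[0,\upsilon]$. Including it in $y$ preserves (10). ∎

### D.2 The Hard Instances

The MDP $\mathcal M_k$ consists of $J=\lfloor H/t\rfloor\ge H/(2t)$ blocks of $t$ steps. Each block begins in its own start state, where all actions are open. Each later step of the block has a copy of the live states and one *dead* state, where no action is open.

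- In the first $t-1$ steps of a block, the reward is $0$. An open action $j$ moves according to $P_j^k$, with the missing mass sent to the dead state. Every other action leads to the dead state.
- In the last step of a block, an open action $j$ earns $(2\varepsilon/J)P_j^k(A_k)$, and other actions earn $0$. Every action leads to the start of the next block.

Any steps after the last block are spent in a dead state with no reward. The total reward is at most $2\varepsilon\le1$, and always playing $k$ earns $2\varepsilon$.

**Realizability.** Fix a Markov policy $\pi$. Backward induction within a block shows that
$$Q_h^\pi(s,j)=b+\frac{2\varepsilon}J\,\mathbf 1\{j\text{ is open at }s\}\,P_j^kF_h, \tag{11}$$
where $b\in[0,1]$ is the value of $\pi$ after the block and $F_h$ is $k$-bounded. At the last step, $F_h$ is the indicator of $A_k$. At earlier steps, $F_h=(V_{h+1}^\pi-b)J/(2\varepsilon)$. This function is $k$-bounded by (9), because $k$ is not open outside $A_k$.

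By Auerbach's lemma, $U$ has a basis $u_1,\dots,u_r$ with $\|u_l\|_\infty=1$ in which the coefficients of any $u\in U$ are at most $\|u\|_\infty$ in magnitude. Define
$$\phi(s,j)=d^{-1/2}\Big(1,\ \mathbf 1\{j\text{ is open at }s\}\,\big(u_1(j),\dots,u_r(j)\big)\Big),$$
padded with zeros to dimension $d$. This map has norm at most $1$ and does not depend on $k$. By (11) and Lemma D.2, Assumption 3.1 holds with $B=2d$ and misspecification
$$O\Big(\frac\varepsilon J\Big(\frac tq\Big)^{3/2}\Big)=O\Big(\frac\varepsilon H\,t^{-(3p-5)/2}\Big)=O\Big(\frac\varepsilon H\,d^{-\frac{3p-5}{4p+6}}\Big).$$
For large $d$, this is at most $\varepsilon/(d^{3/4-\tau}H)$.

**Indistinguishability.** Let $\mathcal M_0$ be the MDP with the same structure and zero rewards in which every open action $j$ uses $M_j^\psi$. Run the learner, and then run its output policy for one more episode. Let $E_k$ be the event that, in these episodes, action $k$ is played or the last step of some block is reached in a live state.

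The MDPs $\mathcal M_k$ and $\mathcal M_0$ generate the same law until $E_k$ occurs, so $E_k$ has the same probability in both. In $\mathcal M_0$, at most $(K+1)H$ actions are played. Each block reaches its last step in a live state with probability at most $(1+\kappa)^{1-t}$. Averaging over $k$, we find some $k$ with
$$\Pr(E_k)\le(K+1)H\big(2^{-t}+(1+\kappa)^{1-t}\big).$$
With $c=1/(2p+4)$ and $d$ large, this is at most $1/2$ whenever $(K+1)H\le\exp(d^c)$.

In $\mathcal M_k$, no reward is collected outside $E_k$. The output policy therefore has expected value at most $\varepsilon$, while the optimal value is $2\varepsilon$. ∎
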